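# Online Linear Regression against All Linear Dynamical Systems in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic forecaster that competes with marginally stable linear dynamical systems of every order at once, in time polylogarithmic in the horizon per round. On an arbitrary sequence of $d$-dimensional features and real targets, its regret against a system with $n$ hidden states is $\tilde O((n+1)d)$, which is optimal up to logarithmic factors. Its amortized cost is $\tilde O(d^3)$ arithmetic operations per round, *independently of $n$*. No stability margin, restriction on the phases of the eigenvalues, or model of the data is needed, and the gain of the system enters only through its logarithm. The guarantee holds on every sub-interval, and it yields dynamic regret bounds in which variability is measured relative to the best linear dynamics in hindsight.

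## 1 Online Linear Regression with Hidden State

On each round $t=1,\dots,T$, a learner sees features $x_t\in\mathbb R^d$ and a reference point $y_t^{\rm Ref}$, such as $0$ or $y_{t-1}$. It predicts $\hat y_t$, observes $y_t\in\mathbb R$, and pays $\ell_t(\hat y_t)=\frac12(y_t-\hat y_t)^2$. The data may be chosen adversarially.

Jacobsen and Cutkosky (2024) compare the learner with predictions $\langle u_t,x_t\rangle$ whose weights change slowly. This benchmark captures drift, but not oscillation, resonance or long memory. The standard model for those is a *linear system of order $n$*. This is a tuple $\pi=(A,B,c,u,s_1)$, where $A\in\mathbb R^{n\times n}$ has spectral radius at most one, that predicts
$$f_t=\langle u,x_t\rangle+\langle c,s_t\rangle,\qquad s_{t+1}=As_t+Bx_t .$$
The regret against $\pi$ is $R_T(\pi)=\sum_{t=1}^T\ell_t(\hat y_t)-\ell_t(f_t)$. Order $0$ is ordinary linear regression. If $x_t$ contains $y_{t-1}$, the class includes ARMA predictors and steady-state Kalman predictors with arbitrarily long memory.

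We measure the size of a system by its *gain*
$$\Gamma(\pi)=\|u\|+\sum_{k\ge0}e^{-k/T}\big(\|c^\top A^kB\|+|c^\top A^ks_1|\big).$$
For every fixed system this is at most polynomial in $T$.

If $A$ and $c$ were known, $f_t$ would be linear in $O((n+1)d)$ unknowns, and the Vovk-Azoury-Warmuth (VAW) forecaster would have logarithmic regret (Vovk, 2001; Azoury and Warmuth, 2001). The difficulty is that the eigenvalues of $A$ act as $n$ unknown complex discount factors. A grid over them has size exponential in $n$. Even a single unknown eigenvalue on the unit circle has about $T$ distinguishable values, so updating one expert per value takes quadratic time overall. We show that the whole class can be learned in nearly linear time.

**Contributions.** Besides $T$, the algorithm has one parameter $L$. It is a constant multiple of an upper bound on the logarithms of $T$, the gain and the magnitude of the data. Let $Y=\max_t|y_t-y_t^{\rm Ref}|$.

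- With $O(d^3L^9)$ amortized operations per round, the algorithm guarantees $R_T(\pi)\le O(Y^2(n+1)dL^{10})+1/T$ for all orders $n$ simultaneously (Theorem 4.3). Taking $L\approx\log^2T$ covers all polynomially bounded data and gains once $T$ is large.
- Every algorithm suffers regret $\Omega(Y^2(n+1)d)$ when $(n+1)d\le T$ (Theorem 4.4). For fixed $d$, regret and running time are therefore both optimal up to logarithmic factors.
- The same algorithm is strongly adaptive. Against a system whose weights and state are perturbed by a total amount $P$, its additional regret scales as $T^{1/3}P^{2/3}$ (Section 5).

The running time rests on three results. Every linear system splits into one short filter and a few *delayed, narrowband* filters (Theorem 3.2). A learner can keep its residuals spectrally flat on every interval using only infrequent batched updates (Theorem 4.1). VAW on any number of lagged features can be run exactly in polylogarithmic amortized time (Theorem 4.2).

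### 1.1 Related Works

Spectral filtering (Hazan et al., 2017) has regret $\tilde O(\sqrt T)$ against systems with symmetric $A$. Hazan et al. (2018) allow complex eigenvalues, but their bound is $\tilde O(\sqrt T)$ plus a multiple of the total disturbance energy. They also point out the exponential-time solution by discretization.

Under Gaussian noise, Ghai et al. (2020) and Tsiamis and Pappas (2022) obtain polylogarithmic regret against the Kalman filter. These bounds grow with the memory of the filter, and Ghai et al. leave marginally stable filters open. Rashidinejad et al. (2020) remove the dependence on memory when the filter has real eigenvalues. Pai and Zheng (2026) compete with stabilizing Luenberger predictors under nonstochastic disturbances.

Marsden and Hazan (2026) and Ran-Milo et al. (2026) prove polylogarithmic bounds for data generated by a system. They assume, respectively, that the spectrum avoids a wedge and that few modes are hard. Their bounds can be independent of $n$. Ours is linear in $n$, as it must be for arbitrary data and spectra. For finite autoregressions, Singer and Feder (1999) compete with all orders up to a maximum, at a per-round cost linear in that maximum.

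We borrow the following tools.

- Predicting so that a group of gamblers cannot profit is *defensive forecasting* (Vovk et al., 2005). Vovk (2006) derives regression bounds from tests that involve the learner's own predictions.
- Clipping around a reference point follows Jacobsen and Cutkosky (2024).
- The filter $Q(z)/Q(\gamma z)$ is the classical constrained notch filter (Nehorai, 1985). Subband processing is also standard in adaptive filtering (Gilloire and Vetterli, 1992).
- Theorem 4.2 combines the generalized Schur algorithm (Kailath and Sayed, 1995), its divide-and-conquer form (Ammar and Gragg, 1988), and online convolution (Fischer and Stockmeyer, 1974; van der Hoeven, 2002). Slock and Maouche (1994) accelerated recursive least squares with related ideas, and Agarwal et al. (2024) applied online convolution to spectral filtering.

### 1.2 Notations

Throughout, $T\ge2$ and $L$ are powers of two. We assume $4L\le T$, since otherwise predicting $y^{\rm Ref}_t$ meets all our upper bounds. A *dyadic interval* is a set $\{k2^j+1,\dots,(k+1)2^j\}\subseteq[1,T]$. We write $Z=\max_t(\|x_t\|+|y_t|+|y_t^{\rm Ref}|)$.

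Norms are Euclidean, $^*$ is the conjugate transpose, $\mathrm i=\sqrt{-1}$, and $F[k]$ is the coefficient of $z^k$ in $F$. The letter $C$ and the symbol $O(\cdot)$ hide absolute constants, and $C_0,C_1$ are sufficiently large absolute constants. Running times count operations on real numbers, including square roots and comparisons, with roots of unity available. We fix
$$q=400L,\qquad K=64\sqrt L,\qquad \nu=30q^2K,\qquad \Lambda=2^{30}L^5,\qquad \lambda=e^{-110L}.$$

## 2 The Vovk-Azoury-Warmuth Forecaster as a Gambler

Let $e_t=f_t-\hat y_t$. Then
$$R_T(\pi)=\sum_t(y_t-\hat y_t)e_t-\frac12\sum_te_t^2.\tag{1}$$
To obtain regret $O(R)$, it suffices to bound the first sum by $\sqrt R\,\|e\|$. We enforce this with gamblers who bet on normalized residuals $r_t\in[-1,1]$.

A *gambler* is active on a dyadic interval $D$, which is cut into consecutive *blocks* of length $m$. It starts with wealth $1$. At the start of a block $b$, holding wealth $W$, it names stakes $(g_t)_{t\in b}$. Its wealth after round $t\in b$ is
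$$W\Big(1+\sum_{s\in b,\,s\le t}g_sr_s\Big).$$
If $m=1$, the stake may be a continuous function of $\hat y_t$. The gambler is *safe through round $t$* if all the partial sums above have had modulus at most $\frac12$ up to that round. Its *return* on a completed block is $\xi_b=\sum_{s\in b}g_sr_s$.

> **Algorithm 1.** On round $t$:
> 1. Set $M_t=\max_{s<t}|y_s-y_s^{\rm Ref}|$, with $M_1=0$, and $y^\pm=y_t^{\rm Ref}\pm M_t$.
> 2. Let $S_t(\hat y)$ be the sum of $Wg_t$ over the active gamblers, where $W$ is the wealth at the start of the current block.
> 3. If $S_t(y^+)\ge0$, predict $y^+$. Otherwise, if $S_t(y^-)\le0$, predict $y^-$. Otherwise, bisect $[y^-,y^+]$ until $|S_t(\hat y_t)|\le1/T$.
> 4. Observe $y_t$ and set $r_t=(\mathrm{Clip}_{[y^-,y^+]}(y_t)-\hat y_t)/(2M_t)$, or $r_t=0$ if $M_t=0$.

**Lemma 2.1.** *Suppose there are at most $e^L-1$ gamblers and all are safe through round $t$. Then every wealth stays in $(0,e^L]$ through round $t$. Moreover, each gambler satisfies $\sum_b(\xi_b-\xi_b^2)\le L$, where the sum is over its completed blocks.*

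A *VAW gambler* runs VAW on the residuals and bets on its forecasts. At the start of block $b$ it has a feature matrix $\Phi_b\in\mathbb C^{m\times\Delta}$. With $\rho_b=(r_t/\nu)_{t\in b}$, define
$$V_b=\lambda I+\sum_{b'\le b}\Phi_{b'}^*\Phi_{b'},\qquad \zeta_b=\sum_{b'\le b}\Phi_{b'}^*\rho_{b'},\qquad a_b=\Phi_bV_b^{-1}\zeta_{b-1}.$$
Its stakes are $\mathrm{Re}(a_b)/(2\nu\max\{2,\|a_b\|\})$. It is safe as long as
$$\Big|\sum_{t\in b,\,t\le\tau}r_t\psi_t\Big|\le\nu\|\psi\|\quad\text{for all $\tau\in b$ and all $\psi$ in the column space of }\Phi_b.\tag{2}$$
Let $\Phi$ stack the matrices $\Phi_b$, and let $V=\lambda I+\Phi^*\Phi$.

**Lemma 2.2.** *Suppose the hypotheses of Lemma 2.1 hold through round $T$, and a VAW gambler satisfies (2) on all its blocks. Then for all $\theta\in\mathbb C^\Delta$ and $\tau\in D$,*
$$\Big|\sum_{t\in D,\,t\le\tau}r_t(\Phi\theta)_t\Big|\le2\nu\sqrt{8L+\log\det(V/\lambda)}\;\big(\|\Phi\theta\|+\sqrt\lambda\|\theta\|\big).$$

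By (1), it remains to write $e$ as a sum of a few vectors $\Phi\theta$ whose norms are not much larger than $\|e\|$. The features must be chosen without knowing $\pi$, and most gamblers must be updated rarely.

## 3 Delay via Discounting

The sequence $e$ is the output of a rational filter applied to the features and to the learner's own predictions. Discounting shortens the memory of such a filter at a small cost in amplification. For $|\mu|<1$, let $\chi_\mu(z)=(z-\bar\mu)/(1-\mu z)$ denote the Blaschke factor.

**Lemma 3.1.** *Let $Q(z)=\prod_{i\le n}(1-\mu_iz)$ with $|\mu_i|<1$. Let $\gamma\in(0,1)$ and $N(z)=Q(z)/Q(\gamma z)$. Then $|N(z)\prod_i\chi_{\mu_i}(z)|\le\gamma^{-n/2}$ for $|z|\le\gamma^{-1/2}$. In particular, $|N|\le\gamma^{-n/2}$ on the unit circle.*

With $\gamma\approx1-1/n$, the filter $N$ moves all poles away from the circle and amplifies no signal by more than a constant. We apply it at every time scale and in every frequency band, choosing the discount according to the number of nearby poles. Differences between consecutive scales then give the following decomposition.

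**Theorem 3.2.** *Let $Q$ be as in Lemma 3.1, and let $H$ be a row vector of polynomials of degree at most $n$, divided by $Q$. Suppose $\|H\|\le\Gamma$ on the unit circle and $L\ge\log_2T$. Put $\varepsilon=CT^2\Gamma e^{-L}$.*

*There are at most $T^2$ scalar functions $\beta_0,\beta_1,\dots$, analytic on the closed unit disc, and powers of two $m_\alpha,\kappa_\alpha$ with $m_0=1$ and $\kappa_\alpha m_\alpha\le T$, such that the filters $F_\alpha=\beta_\alpha H$ satisfy:*

*(a) $\sum_\alpha|\beta_\alpha|^2\le CL$ on the unit circle.*

*(b) $\|H[k]-\sum_\alpha F_\alpha[k]\|\le\varepsilon$ for $k<T$.*

*(c) $\|F_\alpha[k]\|\le\varepsilon$ for $\kappa_\alpha m_\alpha\le k<T$, and $\sum_\alpha\kappa_\alpha\le C(n+1)L^2$.*

*(d) If $\alpha\ge1$, then $m_\alpha\ge4L$ and $F_\alpha[k]=0$ for $k<m_\alpha$. Moreover, for some $\omega_\alpha\in\frac{2\pi}{m_\alpha}\mathbb Z$, we have $\|F_\alpha(e^{-\mathrm i(\omega_\alpha+\varphi)})\|\le\varepsilon$ whenever $16\pi L/m_\alpha<|\varphi|\le\pi$.*

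Part (a) rules out large cancellations between the pieces, whatever the input. Part (d) is the source of the speedup. At scale $m$ there are at most $m$ frequencies to watch, but their outputs are determined $m$ rounds in advance, so each needs attention only once per $m$ rounds.

### 3.1 A Bank of VAW Gamblers

For a dyadic interval $D$, let $v_t=(x_t,\mathbf 1\{t=\min D\},\hat y_t)\in\mathbb R^{d+2}$ for $t\in D$, and let $v_t=0$ before $D$. For every $D$ and every power of two $\kappa\le T$, we create the VAW gamblers below. Each has features
$$\Phi_b=[\,U_b,\ U_{b-1},\ \dots,\ U_{b-\kappa+1}\,],\tag{3}$$
where $U_b=0$ before the first block.

- The *short gambler* has $m=1$ and $U_t=v_t^\top$.
- There is a *narrowband gambler* for every power of two $m\in[4L,|D|/2]$ and every $\omega\in\frac{2\pi}m\mathbb Z$ modulo $2\pi$. If block $b$ starts at round $t_b$, then row $i\in\{0,\dots,m-1\}$ of $U_b$ lists the vectors
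$$\sum_{i'=0}^{m-1}e^{\mathrm i\omega(i-i')}\Big(\frac{i-i'}m\Big)^p\,v_{t_b-m+i'}^\top,\qquad 0\le p<q.$$

The narrowband features use only earlier blocks. Their columns lie in the space $\mathcal P_\omega$ of sequences $e^{\mathrm i\omega i}p(i)$, where $p$ is a complex polynomial of degree less than $q$.

## 4 Learning in Nearly Linear Time

Two obstacles remain. A narrowband gambler cannot react within a block, so an adversary might violate (2) by making the residuals sinusoidal. Also, a standard VAW update costs time quadratic in $\kappa$.

### 4.1 Whitening the Residuals

For an interval $J$ of rounds, let $\hat r_J(\omega)=\sum_{t\in J}r_te^{\mathrm i\omega t}$. We want $|\hat r_J(\omega)|$ to be about $\sqrt{|J|}$, as it would be for random signs. Gamblers who bet on sinusoids can enforce this, but they too must work in blocks.

If we only used flatness on short blocks to keep these gamblers safe on longer intervals, we would lose a factor $\sqrt L$ at each step. We avoid this with a second family that controls the *average* energy of the blocks at each frequency. The losses then add across scales instead of multiplying.

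For every dyadic $D$ with $|D|\ge4L$ and every $\omega\in\frac{2\pi}{8|D|}\mathbb Z$ modulo $2\pi$, we add the following gamblers, with block length $m=\max\{1,|D|/\Lambda\}$.

- Four *linear gamblers* stake $g_t=\sqrt{L/|D|}\;\mathrm{Re}(\epsilon e^{\mathrm i\omega t})$, for $\epsilon\in\{\pm1,\pm\mathrm i\}$.
- If $|D|\ge\Lambda$, two *energy gamblers* group the blocks into consecutive disjoint pairs $(b^-,b^+)$. They stake nothing on $b^-$, and on $b^+$ they stake
$$g_t=\pm\frac{\sqrt{L/\Lambda}}{K^2m}\,\mathrm{Re}\big(\overline{\hat r_{b^-}(\omega)}\,e^{\mathrm i\omega t}\big).$$

This completes the specification of Algorithm 1. It has $O(T\log^2T)$ gamblers.

**Theorem 4.1.** *If $L\ge C_0\log T$, then on every data sequence, $|\hat r_J(\omega)|\le K\sqrt{|J|}$ for all intervals $J$ and all $\omega\in\mathbb R$. All gamblers are safe throughout, and all VAW gamblers satisfy (2).*

### 4.2 Exact VAW with Arbitrarily Many Lags

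The shift structure of (3) removes the dependence on $\kappa$ from the running time.

**Theorem 4.2.** *Let $U_0,\rho_0,U_1,\rho_1,\dots,U_{h-1},\rho_{h-1}$ be revealed in this order, where the $U_b$ have at most $w$ rows and $w$ columns. For any $\kappa$, the forecasts $a_b$ for the features (3) can be computed exactly and online with $O(w^3h\log^3(2h))$ operations in total. The forecast for a tentative value of $U_b$ costs an extra $O(w^3\log(2h))$.*

### 4.3 The Main Guarantee

**Theorem 4.3.** *Suppose $L\ge C_0\log(T(2+Z)(2+\Gamma))$ for some $\Gamma\ge 0$. Then Algorithm 1 uses $O(Td^3L^9)$ operations in total. For every $n\ge0$ and every system $\pi$ of order $n$ with $\Gamma(\pi)\le\Gamma$, it guarantees*
$$R_T(\pi)\le CY^2(n+1)d\,L^{10}+\frac1T.$$
*The same bound holds on every dyadic interval $D$, against systems started at round $\min D$.*

The algorithm is never told the order. For example, it competes with all systems of order $\sqrt T$ and polynomial gain, while doing less work per round than it takes to write down one of their states.

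### 4.4 Dimension-dependent Lower Bound

The usual Bayesian lower bound for linear regression (Vovk, 2001) carries over to this class.

**Theorem 4.4.** *Let $Y>0$ and $p=(n+1)d\le T$. For every algorithm there are data with $\|x_t\|\le1$, $|y_t|\le Y$ and $y_t^{\rm Ref}=0$, and a system of order $n$ with gain at most $TY$, such that the expected regret is at least $\frac13Y^2p\log(1+\frac12\lfloor T/p\rfloor)$.*

## 5 Strongly-Adaptive Guarantees

Every interval is a disjoint union of $O(\log T)$ dyadic intervals, as in Daniely et al. (2015). On each of them, the comparator's past can be absorbed into its initial state. Put $\mathcal R_n=Y^2(n+1)dL^{11}+L/T$.

**Theorem 5.1.** *Suppose $L\ge C_1\log(T(2+Z)(2+\Gamma))$. On every interval, Algorithm 1 has regret $O(\mathcal R_n)$ against every system of order $n$ and gain at most $\Gamma$ that is started at the beginning of the interval.*

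We can also let the comparator deviate from its dynamics. A *drifting system* predicts
$$f_t=\langle u_t,x_t\rangle+\langle c,s_t\rangle,\qquad s_{t+1}=As_t+Bx_t+\delta_t.$$
Its variability is $P=\sum_{t<T}p_t$, where
$$p_t=\max\{1,\max_s\|x_s\|\}\,\|u_{t+1}-u_t\|+\sup_{k\ge0}e^{-k/(2T)}|c^\top A^k\delta_t|.$$

**Theorem 5.2.** *Let $(A,B,c,u_1,s_1)$ have order $n$ and gain $\Gamma$. Suppose $L\ge C\log(T(2+Z)(2+\Gamma+P))$ for a large enough constant $C$. Then the regret of Algorithm 1 against the drifting system is $O\big(\mathcal R_n+T^{1/3}(\mathcal R_nP)^{2/3}\big)$.*

Motion that the dynamics explain does not count towards $P$. A sum of sinusoids with unknown frequencies has $P=0$, although its path length is typically linear in $T$. Hall and Willett (2015) proposed measuring variability relative to a dynamical model and proved $\sqrt T$-type bounds. Our proof of Theorem 5.2 uses unbiased random comparators, an idea of Wang et al. (2026). For $n=0$, the rate $T^{1/3}P^{2/3}$ is known and optimal (Baby and Wang, 2021), and on bounded domains Li et al. (2026) attain it with a better dependence on $d$.

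## 6 Conclusion

Unknown linear dynamics cost only logarithmic factors in regret, and systems of all orders can be learned together in nearly linear time.

Several limitations remain. The constants and the powers of $L$ are large. The running time is amortized and assumes exact arithmetic, and we have not analyzed rounding errors. The memory is nearly linear in $T$. Finally, we do not know whether the factor $d^3$ can be lowered to the $d^2$ of ordinary VAW.

## A Proofs for Section 2 (The Vovk-Azoury-Warmuth Forecaster as a Gambler)

### A.1 Proof of Lemma 2.1

Round $t$ changes the total wealth by $r_tS_t(\hat y_t)$. Predicting $y^+$ forces $r_t\le0$, and predicting $y^-$ forces $r_t\ge0$. In the remaining case, bisection terminates because $S_t$ is continuous and changes sign. So the change is always at most $1/T$, and the total wealth never exceeds $e^L$.

Safe gamblers have positive wealth, so each has at most $e^L$. The last claim follows from $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le\frac12$. ∎

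### A.2 Proof of Lemma 2.2

Let $\Psi_b=\zeta_b^*V_b^{-1}\zeta_b$ and $\vartheta=V_b^{-1}\zeta_{b-1}$. Then
$$\Psi_{b-1}\ge2\,\mathrm{Re}\,\vartheta^*\zeta_{b-1}-\vartheta^*V_{b-1}\vartheta=\zeta_{b-1}^*V_b^{-1}\zeta_{b-1}+\|a_b\|^2.$$
Expanding $\Psi_b$ therefore gives
$$\Psi_b-\Psi_{b-1}\le2\,\mathrm{Re}\,\rho_b^*a_b-\|a_b\|^2+\rho_b^*\Phi_bV_b^{-1}\Phi_b^*\rho_b.$$
By (2), the projection of $\rho_b$ onto the column space of $\Phi_b$ has norm at most one. So the last term is at most $\mathrm{tr}(I-V_b^{-1}V_{b-1})\le\log(\det V_b/\det V_{b-1})$.

Let $\eta=\max\{1,\|a_b\|/2\}$. The first two terms equal $8\eta\xi_b-\|a_b\|^2$.

- If $\eta=1$, then $|\xi_b|\le\|a_b\|/4$, so this is at most $8\xi_b-16\xi_b^2$.
- If $\eta>1$, it equals $8\eta\xi_b-4\eta^2$, which is at most $8\xi_b-4$ because $|\xi_b|\le\frac12$.

In both cases it is at most $8(\xi_b-\xi_b^2)$. Lemma 2.1 now gives $\Psi_b\le8L+\log\det(V/\lambda)$ for every $b$.

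Let $b$ be the last block completed by round $\tau$. The completed blocks contribute $\nu|\zeta_b^*\theta|\le\nu\sqrt{\Psi_b\,\theta^*V\theta}$ to the sum in the lemma. An incomplete block contributes at most $\nu\|\Phi\theta\|$, by (2). ∎

## B Proofs for Section 3 (Delay via Discounting)

### B.1 Proof of Lemma 3.1

Each factor of the product equals $(z-\bar\mu_i)/(1-\gamma\mu_iz)=\gamma^{-1/2}\chi_{\sqrt\gamma\mu_i}(\sqrt\gamma z)$. Blaschke factors have modulus at most one on the unit disc and exactly one on the circle. ∎

### B.2 Proof of Theorem 3.2

We use two elementary facts:
$$|1-z|\ge\frac{|\arg z|}\pi,\qquad |\chi_\mu(z)|^2=1+\frac{(|z|^2-1)(1-|\mu|^2)}{|1-\mu z|^2}.\tag{4}$$
At level $j\ge0$, put $m_j=4L2^j$ and $w_j=2\pi2^{-j}$. Within this proof, subscripts on $m$ refer to levels. Define $j_*$ by $m_{j_*}=T$. Let $\mathcal I_j$ be the partition of the circle into arcs with endpoints in $w_j\mathbb Z$. Distances between angles are taken modulo $2\pi$.

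**Step 1: frequency windows.** Let
$$E(z)=2^{-j-2}\sum_{0\le k<2^{j+2}}z^k,\qquad \mathcal K(z)=c_j\big(E(z)E(1/z)\big)^L,$$
where $c_j$ gives $\mathcal K$ mean one on the circle. The polynomial $E^L$ has at most $m_j$ coefficients and they sum to one. Parseval's identity and Cauchy-Schwarz therefore give $c_j\le m_j\le e^L$.

For $I\in\mathcal I_j$, define $\sigma_I(z)=\frac1{2\pi}\int_I\mathcal K(ze^{-\mathrm i\varphi})\,d\varphi$. This Laurent polynomial contains only powers $z^k$ with $|k|<m_j$. On the circle, $\sigma_I\ge0$ and $\sum_{I\in\mathcal I_j}\sigma_I=1$.

Suppose $1\le|z|\le e^{1/(4m_j)}$. The maximum principle gives $|\sigma_I(z)|\le|z|^{m_j}\le2$. If also $|\arg z|\ge w_j$, then summing the geometric series and using (4) gives $|E(z)E(1/z)|\le\frac38\cdot\frac28<e^{-2}$. Hence, in this annulus,
$$|\sigma_I(z)|\le e^{-L}\quad\text{whenever }\mathrm{dist}(\arg z,I)\ge w_j.\tag{5}$$

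**Step 2: local discounting.** Fix $I\in\mathcal I_j$, and let $d_i=\mathrm{dist}(-\arg\mu_i,I)$, with $\arg0=0$. Call $i$ *near* if $d_i\le2w_j$ and *far* otherwise. Let $n_I$ be the number of near indices, and set
$$\gamma_I=e^{-2/(n_I+1)},\qquad N_I(z)=\prod_{i\text{ near}}\frac{1-(\mu_iz)^{4m_j}}{1-\gamma_I(\mu_iz)^{4m_j}},\qquad \tau_I=4m_j(n_I+1)+\sum_{i\text{ far}}\frac1{d_i}.$$
The function $N_I$ is analytic on the closed unit disc, and $N_I-1$ vanishes to order at least $4m_j$ at zero. Lemma 3.1, applied in the variable $z^{4m_j}$, gives $|N_I|\le e$ on the circle.

We claim that $\|N_IH\|\le C\Gamma$ on the region
$$\Omega_I=\{z:\ 1\le|z|\le e^{1/\tau_I},\ \mathrm{dist}(\arg z,I)\le w_j\}.$$
It suffices to prove this away from the poles of $H$, since the singularities of $N_IH$ in $\Omega_I$ are then removable.

The function $H/\prod_i\chi_{\mu_i}=QH/\prod_i(z-\bar\mu_i)$ is analytic for $|z|\ge1$, including at infinity. So $\|H(z)\|\le\Gamma\prod_i|\chi_{\mu_i}(z)|$ there.

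For the near factors, use the identity $\chi_{\mu^k}(z^k)=\prod_{\epsilon^k=1}\chi_{\epsilon\mu}(z)$. All its factors have modulus at least one when $|z|\ge1$, so $|\chi_\mu(z)|\le|\chi_{\mu^k}(z^k)|$. Taking $k=4m_j$, Lemma 3.1 gives $|N_I\prod_{\rm near}\chi_{\mu_i}|\le e$ on $\Omega_I$.

For a far index and $z\in\Omega_I$, we have
$$|1-\mu_iz|\ge\frac{d_i}{2\pi},\qquad |z|-1\le\frac2{\tau_I}\le d_i,\qquad 1-|\mu_i|\le|1-\mu_iz|+|z|-1.$$
Then (4) gives $|\chi_{\mu_i}(z)|^2\le1+C/(\tau_Id_i)$. By the definition of $\tau_I$, the product of the far factors is at most a constant. This proves the claim.

**Step 3: short memory.** Let $G_I=\sigma_IN_IH$. Its Laurent coefficients on the unit circle are $G_I[k]=\frac1{2\pi\mathrm i}\oint G_I(z)z^{-k-1}dz$. Push the part of the contour that lies in $\Omega_I$ out to radius $e^{1/\tau_I}$.

On the outer arc, the integrand has norm at most $C\Gamma e^{-k/\tau_I}$. On the radial segments and on the rest of the unit circle, if these are present, (5) bounds it by $C\Gamma e^{-L}$. Thus
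$$\|G_I[k]\|\le C\Gamma e^{-L}\quad\text{for }k\ge L\tau_I.\tag{6}$$

**Step 4: the pieces.** Let $I_0$ be the single arc of $\mathcal I_0$, so that $\sigma_{I_0}=1$, and set $\beta_0=N_{I_0}$. For $0\le j<j_*$, $I\in\mathcal I_j$ and $I'\in\mathcal I_{j+1}$, set
$$\beta_{I,I'}=\sigma_I\sigma_{I'}(N_{I'}-N_I).$$
The last factor vanishes to order at least $4m_j$, and $\sigma_I\sigma_{I'}$ has a pole of order less than $3m_j$. So $\beta_{I,I'}$ is analytic on the closed disc and vanishes to order at least $m_j$. There are fewer than $T^2$ pairs.

On the circle, the sum of $|\beta_{I,I'}|$ over one level is at most $2e$. This proves (a), for these functions and for any subfamily.

The sum of all the functions telescopes to
$$\sum_{I\in\mathcal I_{j_*}}\sigma_IN_I=1+\sum_{I\in\mathcal I_{j_*}}\sigma_I(N_I-1),$$
which equals $1$ modulo $z^T$.

Keep a pair only if $n_I+n_{I'}\ge1$ and $\mathrm{dist}(I,I')\le2w_j$. If the first condition fails, then $\beta_{I,I'}=0$. If the second fails, then $|\beta_{I,I'}|\le2e\cdot e^{-L}$ on the circle, by (5). Coefficients are bounded by the supremum on the circle, so (b) holds for $\beta_0$ together with the kept pairs.

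Give a kept pair the block length $m_j$, and let $-\omega$ be an endpoint of $I$. Since $2w_j=16\pi L/m_j$, part (d) follows from (5).

**Step 5: counting.** For a kept pair, $\beta_{I,I'}H=\sigma_IG_{I'}-\sigma_{I'}G_I$. The two windows have coefficients bounded by one and supported on $|k|<2m_j$, and $\tau_I,\tau_{I'}\ge4m_j$. By (6), the coefficients of $\beta_{I,I'}H$ with $k\ge L(\tau_I+\tau_{I'})$ have norm at most $CT\Gamma e^{-L}$.

Let $\kappa$ be the least power of two with $\kappa m_j\ge\min\{T,L(\tau_I+\tau_{I'})\}$. Each arc belongs to $O(1)$ kept pairs. Each index $i$ is near for at most six arcs of $\mathcal I_j$, and the sum of $1/d_i$ over the remaining arcs is $O(2^j(j+1))=O(m_j)$. Since kept pairs have $n_I+n_{I'}\ge1$, the values $\kappa$ at one level sum to $O(nL)$. There are at most $L$ levels.

Finally, $F_0=G_{I_0}$ and $\tau_{I_0}=16L(n+1)$. Let $\kappa_0$ be the least power of two that is at least $\min\{T,L\tau_{I_0}\}$. With (6), this proves (c). ∎

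## C Proofs for Section 4 (Learning in Nearly Linear Time)

### C.1 Proof of Theorem 4.1

Let $\mathcal W(t)$ be the statement that $|\hat r_J(\omega)|\le K\sqrt{|J|}$ for all $\omega$ and all intervals $J\subseteq[1,t]$. It holds for $t=1$. We show that $\mathcal W(t)$ implies safety and (2) through round $t$, and then that it implies $\mathcal W(t+1)$.

**Safety.** A linear gambler with $m=1$ stakes at most $\frac12$ in modulus. One with $m>1$ has partial sums at most $K\sqrt{L/\Lambda}\le\frac12$. An energy gambler has partial sums at most $\sqrt{L/\Lambda}\le\frac12$. A short gambler satisfies (2) because $\nu\ge1$.

For a narrowband gambler, let $\psi_i=e^{\mathrm i\omega i}p(i)$ lie in $\mathcal P_\omega$. We first show that
$$\max_i|\psi_i|\le\frac{6q\|\psi\|}{\sqrt m}.$$
This is immediate if $m\le16q^2$. Otherwise, let $p_*$ be the maximum of $|p|$ on the real interval $[0,m]$. Markov's inequality for polynomials gives $|p'|\le2q^2p_*/m$ there. So $|p|\ge p_*/2$ on a subinterval of length $m/(4q^2)$, which contains at least $m/(8q^2)$ of the points $0,\dots,m-1$. The bound follows.

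The real and imaginary parts of the sequence $p(i)$ each consist of at most $q$ monotone runs. So the total variation of this sequence is at most $4q\max_i|\psi_i|$. By summation by parts and $\mathcal W(t)$, the left side of (2) is at most $5qK\sqrt m\max_i|\psi_i|\le\nu\|\psi\|$ for $\tau\le t$.

All gamblers are thus safe through round $t$, and Lemma 2.1 applies.

**From the grid to all frequencies.** By Bernstein's inequality, a trigonometric polynomial of degree at most $|D|$ has supremum at most $(1-\pi/8)^{-1}\le2$ times its maximum modulus on $\frac{2\pi}{8|D|}\mathbb Z$.

**Energy.** For a dyadic $D\subseteq[1,t]$ with $|D|=\Lambda m$ and $m\ge1$, let
$$X_D(\omega)=\sum_{(b^-,b^+)}\mathrm{Re}\big(\overline{\hat r_{b^-}(\omega)}\,\hat r_{b^+}(\omega)\big).$$
This is a trigonometric polynomial of degree less than $2m$. An energy gambler has at most $\Lambda/2$ nonzero returns, each with square at most $L/\Lambda$. So Lemma 2.1 gives $\sum_b\xi_b\le\frac32L$. Using both signs and passing to all frequencies,
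$$|X_D(\omega)|\le3K^2\sqrt{L/\Lambda}\,|D|=\frac{3|D|}{8L}.$$

Now take any dyadic $D\subseteq[1,t]$ with $|D|\ge4L$, and let $m$ be the block length of its linear gamblers. For a power of two $h\le m$, let $\mathcal E_h$ be the sum of $|\hat r_b(\omega)|^2$ over the dyadic $b\subseteq D$ of length $h$. Then $\mathcal E_1\le|D|$, and for $h<m$,
$$\mathcal E_{2h}-\mathcal E_h=2\sum_{D'\subseteq D\text{ dyadic},\ |D'|=\Lambda h}X_{D'}(\omega)\le\frac{|D|}L.$$
There are at most $L$ such steps, so $\mathcal E_m\le2|D|$.

**Amplitude.** The linear gamblers on $D$ therefore have $\sum_b\xi_b^2\le2L$, and Lemma 2.1 gives $\sum_b\xi_b\le3L$. This says that $\mathrm{Re}(\epsilon\hat r_D(\omega))\le3\sqrt{L|D|}$ on the grid, for all four values of $\epsilon$. Up to a unimodular factor, $\hat r_D$ has degree less than $|D|$. Hence
$$|\hat r_D(\omega)|\le9\sqrt{L|D|}\quad\text{for all }\omega.$$
For $|D|<4L$ this bound is trivial.

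Every interval $J\subseteq[1,t]$ is a disjoint union of dyadic intervals, at most two of each length. Summing a geometric series gives $|\hat r_J(\omega)|\le63\sqrt{L|J|}$. One further round adds at most $1$, so $\mathcal W(t+1)$ holds with $K=64\sqrt L$. ∎

### C.2 Proof of Theorem 4.2

**Forecasts from elimination.** Let $\mathsf K^{(0)}=\lambda I+\Phi\Phi^*$, and let $\rho^{(0)}$ stack the vectors $\rho_b$. We perform block Gaussian elimination. Let $\mathsf c$ be block column $b$ of $\mathsf K^{(b)}$ and let $\Sigma_b$ be its diagonal block. Set
$$\mathsf K^{(b+1)}=\mathsf K^{(b)}-\mathsf c\,\Sigma_b^{-1}\mathsf c^*,\qquad\rho^{(b+1)}=\rho^{(b)}-\mathsf c\,\Sigma_b^{-1}\rho_b^{(b)}.$$
The block rows and columns of $\mathsf K^{(b)}$ with index below $b$ vanish, as do those block rows of $\rho^{(b)}$. The Schur complement formula and the Woodbury identity give
$$\Sigma_b=\lambda(I+\Phi_bV_{b-1}^{-1}\Phi_b^*),\qquad\rho_b^{(b)}=\rho_b-\Phi_bV_{b-1}^{-1}\zeta_{b-1},\qquad a_b=\lambda\Sigma_b^{-1}(\rho_b-\rho^{(b)}_b).$$
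So it suffices to compute $\Sigma_b$ and $\rho_b^{(b)}$. To obtain $a_b$ before $\rho_b$ is revealed, we use the tentative value $\rho_b=0$.

**Generators.** Let $\mathsf Z$ be the block down-shift and $\mathsf J=\mathrm{diag}(I,I,-I)$. By (3),
$$\mathsf K^{(b)}-\mathsf Z\mathsf K^{(b)}\mathsf Z^*=G^{(b)}\mathsf JG^{(b)*}\tag{7}$$
holds for $b=0$ if block row $k$ of $G^{(0)}$ is $[\sqrt\lambda\,\mathbf 1\{k=0\}I,\ U_k,\ U_{k-\kappa}]$.

Suppose (7) holds for $b$, and the block rows of $G^{(b)}$ with index below $b$ vanish. Let $g$ be its block row $b$. Block column $b$ of (7) gives $\mathsf c=G^{(b)}\mathsf Jg^*$ and $\Sigma_b=g\mathsf Jg^*$. Define
$$\Pi=\mathsf Jg^*\Sigma_b^{-1}g,\qquad G^{(b+1)}=G^{(b)}(I-\Pi)+\mathsf ZG^{(b)}\Pi.$$
Since $g\Pi=g$, the block rows of $G^{(b+1)}$ up to index $b$ vanish. Since $\Pi\mathsf J=\mathsf J\Pi^*=\Pi\mathsf J\Pi^*$,
$$G^{(b+1)}\mathsf JG^{(b+1)*}=G^{(b)}\mathsf JG^{(b)*}-\mathsf c\,\Sigma_b^{-1}\mathsf c^*+\mathsf Z\mathsf c\,\Sigma_b^{-1}\mathsf c^*\mathsf Z^*.$$
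This is (7) for $b+1$.

Regard the block rows of $[G^{(b)},\rho^{(b)}]$ as the coefficients of a power series $X^{(b)}(z)$ modulo $z^h$. Then $X^{(b)}[k]=0$ for $k<b$, and
$$X^{(b+1)}=X^{(b)}\Theta_b,\qquad\Theta_b(z)=\begin{pmatrix}I-\Pi+z\Pi&-\mathsf Jg^*\Sigma_b^{-1}\rho_b^{(b)}\\0&1\end{pmatrix}.$$
The matrix $\Theta_b$ has size $O(w)$ and degree at most one, and it is determined by $X^{(b)}[b]$. Our task is to output $X^{(b)}[b]$ as soon as $X^{(0)}[b]$ arrives.

**Online convolution.** A stream of $k$ coefficients can be multiplied online by a known polynomial matrix as follows. After input number $i\ge1$, let $2^j$ be the largest power of two dividing $i$. Use one FFT multiplication to add the contribution of the last $2^j$ inputs to the next $2^j$ outputs.

Every pair of an input and a later output is covered exactly once. When an input arrives, its own output therefore needs only one more matrix product. The total cost is $O(w^3k\log^2(2k))$.

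**Recursion.** Round $h$ up to a power of two. The procedure for a range $[b,b+2k)$ receives the coefficients of $X^{(b)}$ in this range one at a time. It outputs $X^{(b')}[b']$ as soon as coefficient $b'$ arrives, and at the end it returns $\Theta_b\cdots\Theta_{b+2k-1}$. A range of length one is immediate. Otherwise:

1. Pass the first $k$ coefficients to the procedure for $[b,b+k)$, and store them. Let $\Theta'$ be the product it returns.
2. Compute $X^{(b+k)}=X^{(b)}\Theta'$ by online convolution, starting with the stored coefficients. Pass its coefficients to the procedure for $[b+k,b+2k)$ as they appear. Let $\Theta''$ be the product it returns.
3. Return $\Theta'\Theta''$, computed by FFT.

Each level of the recursion costs $O(w^3h\log^2(2h))$, and there are $O(\log(2h))$ levels. A tentative input is evaluated with at most one matrix product per level, without changing any stored value. ∎

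### C.3 Proof of Theorem 4.3

**Running time.** Consider first the linear and energy gamblers on an interval $D$. A constant number of FFTs of length $8|D|\le8\Lambda m$ per block computes all their returns and their total stake on each round. At most $O(L)$ intervals are active at once, so the amortized cost is $O(\Lambda L^2)=O(L^7)$ per round.

Next, fix $D$ and $m\ge4L$. The Gram matrix of the spanning set $\{e^{\mathrm i\omega i}(i/m)^p\}_{p<q}$ of $\mathcal P_\omega$ does not depend on $\omega$, so we orthonormalize it once for each $m$. After each block, $q(d+3)$ FFTs of length $m$ give the inner products of $v$ and $r$ with these spanning vectors, for every $\omega$. The binomial theorem then gives the next matrices $U_b$ in orthonormal coordinates.

Projecting $\rho_b$ onto $\mathcal P_\omega$ changes neither the forecasts nor the returns. So Theorem 4.2 applies with $w=O(dL)$, and each gambler costs $O(d^3L^6)$ amortized operations per block. Another $q$ FFTs sum the stakes. There are $O(mL)$ gamblers for each pair $(D,m)$, and $O(L^2)$ pairs are active at once. This gives $O(d^3L^9)$ amortized operations per round.

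Only the $O(L^2)$ active short gamblers depend on the current $\hat y_t$, and Theorem 4.2 applies to them with $w=O(d)$. With $\phi=\Phi_tV_{t-1}^{-1/2}$, the forecast of such a gambler is
$$a_t=\frac{\phi\,V_{t-1}^{-1/2}\zeta_{t-1}}{1+\|\phi\|^2}.$$
The map $\phi\mapsto\phi/(1+\|\phi\|^2)$ is $1$-Lipschitz, and $\|V_{t-1}^{-1/2}\zeta_{t-1}\|^2\le T$. So $a_t$ is $\sqrt{T/\lambda}$-Lipschitz in $\hat y_t$. Wealths are at most $e^L$, so $S_t$ is $e^{O(L)}$-Lipschitz. Since $M_t\le Z\le e^L$, bisection takes $O(L)$ steps, each costing $O(d^3L^3)$. This proves the time bound.

**Decomposing the error.** Fix a dyadic $D$ and a system started at round $\min D$ in state $s$. Let $e_t=f_t-\hat y_t$ on $D$, and $e_t=0$ before $D$. Then $e_t=\sum_kh[k]v_{t-k}$ for $t\in D$, where
$$h(z)=\big(u^\top+zc^\top(I-zA)^{-1}B,\ \ c^\top(I-zA)^{-1}s,\ \ -1\big).$$
By Cramer's rule, $H(z)=h(e^{-1/T}z)$ satisfies the hypotheses of Theorem 3.2, with bound $1+\Gamma$. For $t\in D$, define
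$$e_t^\alpha=\sum_ke^{k/T}F_\alpha[k]\,v_{t-k}=\sum_ke^{k/T}\beta_\alpha[k]\,e_{t-k}.$$
On $D$, the sequence $(e^{-t/T}e^\alpha_t)$ is the output of the causal filter $\beta_\alpha$ on the input $(e^{-t/T}e_t\mathbf 1\{t\in D\})$. Parseval's identity and part (a) give
$$\sum_\alpha\|e^\alpha\|^2\le CL\|e\|^2,\tag{8}$$
where the norms are taken over $D$.

**Matching pieces to gamblers.** For $\alpha=0$, use the short gambler with $\kappa=\kappa_0$. Let $\theta^0$ list the coefficients $e^{k/T}F_0[k]$ for $k<\kappa_0$. The remaining coefficients that occur are $O(\varepsilon)$ by (c).

Now let $\alpha\ge1$, and drop the subscript on $m,\omega,\kappa$. If $m\ge|D|$, then $e^\alpha=0$ on $D$ by (d), and we omit the piece. Otherwise, use the narrowband gambler with these parameters. Its features produce every sequence of the form
$$(\Phi\theta)_{t_b+i}=\sum_{l=1}^\kappa\sum_{i'=0}^{m-1}e^{\mathrm i\omega(i-i')}\,p_l\Big(\frac{i-i'}m\Big)\,v_{t_b-lm+i'},$$
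where the $p_l$ are row-vector polynomials of degree less than $q$, and $\theta$ lists their coefficients.

The term indexed by $(l,i')$ has lag $k=m(l+x)$, where $x=(i-i')/m\in(-1,1)$. By Fourier inversion and (d), $e^{k/T}F_\alpha[k]$ is within $O(\varepsilon)$ of
$$\frac{e^{\mathrm i\omega(i-i')}}{2\pi}\int_{|\varphi|\le\min\{\pi,\,16\pi L/m\}}F_\alpha(e^{-\mathrm i(\omega+\varphi)})\,e^{l\varsigma}\,e^{x\varsigma}\,d\varphi,\qquad\varsigma=m\Big(\frac1T+\mathrm i\varphi\Big).$$
Here $|e^{l\varsigma}|\le e$ and $|\varsigma|\le52L$. Define $p_l$ by replacing $e^{x\varsigma}$ with its Taylor polynomial of degree $q-1$. The Taylor remainder is at most $2(52eL/q)^q\le e^{-L}$, and the coefficients of $p_l$ have norm $O((1+\Gamma)e^{52L})$.

Two kinds of terms of $e^\alpha_t$ are not represented in this form. Those from the current block have lag less than $m$ and vanish by (d). Those from more than $\kappa$ blocks earlier have lag greater than $\kappa m$, so their coefficients are $O(\varepsilon)$ by (c).

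In all cases, then, each filter coefficient is reproduced to within $O(\varepsilon)$. There are at most $T$ lags and $T^2$ pieces, and $\|v_t\|\le1+3Z$. Using (b), $\lambda=e^{-110L}$ and a large enough $C_0$, we obtain
$$\Big|e_t-\sum_\alpha(\Phi^\alpha\theta^\alpha)_t\Big|\le T^{-4},\qquad\|\Phi^\alpha\theta^\alpha\|+\sqrt\lambda\|\theta^\alpha\|\le\|e^\alpha\|+T^{-4}.\tag{9}$$

**Regret.** Gambler $\alpha$ has $\Delta_\alpha=O(\kappa_\alpha dL)$ features, each bounded by $T(1+3Z)$. By the AM-GM inequality, its $\log\det(V/\lambda)$ is $O(\Delta_\alpha L)$. By (c), $\sum_\alpha\Delta_\alpha L=O((n+1)dL^4)$.

Theorem 4.1 lets us apply Lemma 2.2 to each piece. Combining this with (8), (9) and Cauchy-Schwarz, for every $\tau\in D$,
$$\Big|\sum_{t\in D,\,t\le\tau}r_te_t\Big|\le C\nu\sqrt{(n+1)dL^5}\,\Big(\|e\|+\frac1T\Big)\le C\sqrt{(n+1)dL^{10}}\,\Big(\|e\|+\frac1T\Big).$$

Write $y_t-\hat y_t=2M_tr_t+o_t$, where the clipping error satisfies $|o_t|=M_{t+1}-M_t$. Then $\|o\|\le Y$. The sequence $M_t$ is nondecreasing and at most $Y$, so summation by parts gives
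$$\sum_{t\in D}(y_t-\hat y_t)e_t\le4Y\max_{\tau\in D}\Big|\sum_{t\in D,\,t\le\tau}r_te_t\Big|+Y\|e\|.$$
Substitute this into (1), restricted to $D$, and apply $ab\le\frac12a^2+\frac12b^2$ with $b=\|e\|$ and with $b=1/T$. The regret is at most $CY^2(n+1)dL^{10}+1/T$. ∎

### C.4 Proof of Theorem 4.4

Let $x_t$ be the $i$-th basis vector when $t\equiv1+(i-1)(n+1)\pmod p$, and let $x_t=0$ otherwise.

Any predictor $f_t=\sum_{k=0}^n\langle h_k,x_{t-k}\rangle$ is a system of order $n$. Take $u=h_0$ and $s_1=0$, let $A$ be the upper shift matrix, let $c$ be the first basis vector, and let row $k$ of $B$ be $h_k^\top$. On our features, $f_t$ cycles through the $p$ coordinates of $(h_0,\dots,h_n)$.

Draw these coordinates independently and uniformly from $[-Y,Y]$. The gain is then at most $TY$. Given the coordinates, draw the targets $y_t\in\{\pm Y\}$ independently with mean $f_t$.

After $k$ observations of a coordinate, its expected posterior variance is $2Y^2/(3(k+2))$. The expected regret on round $t$ is $\frac12\mathbb E(\hat y_t-f_t)^2$, which is at least half of this. Summing gives
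$$\mathbb E R_T\ge\frac{Y^2p}3\sum_{k=0}^{\lfloor T/p\rfloor-1}\frac1{k+2}\ge\frac{Y^2p}3\log\Big(1+\frac{\lfloor T/p\rfloor}2\Big).$$
Some realization of the system and the targets attains this average. ∎

## D Proofs for Section 5 (Strongly-Adaptive Guarantees)

### D.1 Proof of Theorem 5.1

Split the interval into $O(L)$ dyadic intervals, and restart the comparator on each from its current state $s$. Unrolling the state equation gives
$$\sum_ke^{-k/T}|c^\top A^ks|\le e\,\Gamma(1+TZ).$$
So each restarted system has gain $O(\Gamma T(1+Z))$, and Theorem 4.3 applies to it if $C_1$ is large enough. Summing the bounds proves the theorem. ∎

### D.2 Proof of Theorem 5.2

If $P=0$, Theorem 5.1 applies directly. Otherwise, fix the realized data and predictions, and let $\eta>0$.

Call the pair $(u_{t+1}-u_t,\delta_t)$ the *change* at $t$, and call $p_t$ its size. A change affects later predictions linearly, and moves each of them by at most $2p_t$.

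Cut $[1,T]$ greedily into maximal intervals whose internal changes have total size at most $\eta$. Each interval except the last, together with the change that leaves it, carries size more than $\eta$. So there are at most $1+P/\eta$ intervals.

On each interval, start a new comparator $f'$ from the true weights and state. Let $\bar p\le\eta$ be the total size of the internal changes. If $\bar p>0$, choose one internal change, picking $t$ with probability $p_t/\bar p$, and apply only that change, multiplied by $\bar p/p_t$. Then $\mathbb Ef'_t=f_t$ and $\mathrm{Var}(f_t')\le4\eta^2$, so
$$\mathbb E\,\ell_t(f_t')\le\ell_t(f_t)+2\eta^2.$$

On each interval, every realization of $f'$ consists of at most two unperturbed systems. By the computation in D.1 and the definition of $p_t$, their gains are $O(\Gamma T(1+Z)+TP)$. Applying Theorem 5.1 to each of them and taking expectations bounds the regret by
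$$C(1+P/\eta)\,\mathcal R_n+2T\eta^2.$$
Choosing $\eta=(P\mathcal R_n/T)^{1/3}$ completes the proof. ∎
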